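# Ergodicity of transport map MCMC with unbounded polynomial maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport map accelerated MCMC fits a triangular map to the history of a chain and uses it to precondition a Metropolis–Hastings proposal. The ergodicity theorem of Parno and Marzouk requires a super-exponentially light target and a compact family of uniformly bi-Lipschitz maps. This excludes every nonlinear triangular polynomial map. We prove ergodicity for noncompact families of polynomial maps, and for targets with stretched-exponential tails, curved ridges, or hard boundaries. The map is refitted at every step, its monotonicity is certified by finitely many linear constraints, and its coefficients at step $k$ may be as large as $k^\alpha$, where $\alpha<1/n$ and $n$ is the dimension. The exponent $1/n$ is sharp for $n\ge3$. Up to logarithms, the total variation error after $N$ steps is $O(N^{-1})$, and the map converges to the Kullback–Leibler optimum at rate $N^{-1/2}$. A central limit theorem holds with the variance of the chain that uses the optimal map from the start. For arbitrary update intervals and convex constraints, with no bound on the coefficients, the probability of nonconvergence decays faster than any power of the regularization weight.

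## 1. Introduction

Markov chain Monte Carlo (MCMC) works well when its proposals match the geometry of the target density $\pi$. Adaptive methods learn this geometry during the run. The adaptive Metropolis algorithm [9] learns a linear change of variables. The transport map sampler of Parno and Marzouk [16] learns a nonlinear one, by repeatedly solving a convex maximum likelihood problem over lower triangular maps.

This paper concerns the validity of that sampler. The main theorem of [16] proves ergodicity, without a rate, when the coefficients stay in a compact set of uniformly bi-Lipschitz maps. The target must be super-exponentially light, and the proof also uses a curvature condition. Polynomial maps must therefore be linearized outside a ball, and even a banana-shaped density is excluded. These restrictions are inherent in a proof by geometric drift. For example, $\theta\mapsto\theta+\theta^3$ pushes a Gaussian to a law with no exponential moment, on which random walk Metropolis is not geometrically ergodic [12].

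General adaptive MCMC theory rests on martingale decompositions [1] or on coupling [17]; see [14] for a recent account. On unbounded spaces, its hypotheses are usually checked through a drift function shared by all kernels. Atchadé and Fort [3] allow this drift to be subgeometric. Saksman and Vihola [19] and Andrieu and Vihola [2] allow its constants to deteriorate over expanding parameter sets. The application in [19] is to linear preconditioning of super-exponential targets. Chotard [7] needs no drift condition, but assumes that states and parameters are bounded in probability, which is the difficult point here.

For learned nonlinear maps, Brofos et al. [5] study independence samplers within the framework of [17]. Hofstadler and Rudolf [11] bound the mean squared error when a flow is refitted increasingly rarely on a compact state space. We know of no result that proves stability for polynomial maps on an unbounded space.

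We prove stability without a common drift function, using two main arguments.

First, we approximate the fitting objective by one that depends on the past through polylogarithmically many running sums. The state and these sums then form a Markov chain that preserves $\pi\otimes\mathrm{Lebesgue}$, and a volume count keeps the sampler out of the tails. Product invariant measures of this kind are known for self-repelling diffusions [4, 21].

Second, we rule out collapse of the proposal. A polynomial map with large coefficients sends most states of the chain far from the origin, whereas a fitted map sends most of them near it.

Section 2 describes the sampler and our assumptions. Section 3 shows why some limit on the coefficients is necessary and gives the convergence theorems. Section 4 discusses what remains open. Appendix A contains the technical proofs.

## 2. Adaptive transport map MCMC

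### 2.1. Map parameterization and constraints

We consider maps $T_\gamma(\theta)=\Psi(\theta)\gamma$ with coefficients $\gamma\in\Gamma\subset\mathbb R^m$. Here $\Psi:\mathbb R^n\to\mathbb R^{n\times m}$ is $C^1$, and its $i$th row depends only on $\theta_1,\dots,\theta_i$. Write
$$J_i(\theta;\gamma)=\partial_iT_{\gamma,i}(\theta),\qquad J(\theta;\gamma)=\prod_{i=1}^nJ_i(\theta;\gamma)=\det\nabla T_\gamma(\theta).$$

**Assumption 1 (Maps).** The function $\Psi$ and its first derivatives grow at most polynomially, and $\pi(\Psi^\top\Psi)$ is nonsingular. The set $\Gamma$ is closed and convex. For some $\lambda>0$, we have $J_i\ge\lambda$ on $\mathbb R^n\times\Gamma$ for all $i$.

Each $T_\gamma$ is then a diffeomorphism, but neither it nor its inverse need be Lipschitz.

We call $\Gamma$ *certified* if it lies in the convex cone generated by finitely many vectors $v$, each satisfying $J_i(\cdot\,;v)\ge0$ for all $i$. Under Assumption 1, the following families are certified.

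- **Polyhedra and their closed convex subsets.** This follows from the Minkowski–Weyl theorem. An example is
$$T_i(\theta)=g_i(\theta_{<i})+\lambda\theta_i+\sum_vt_{iv}\int_0^{\theta_i}p_{iv}(\theta_{<i},u)^2\,du,\qquad t_{iv}\ge0,$$
where the polynomials $p_{iv}$ are fixed and $g_i$ is any polynomial of bounded degree.
- **Compact families with uniformly bounded $J_i$,** as in [16]. On the span of $\Gamma$ we have $|J_i(\theta;\gamma)|\le C|\gamma|$. We may therefore use the vertices of a sufficiently close polytope around $\Gamma$ in that span.

### 2.2. Map-based proposals

**Assumption 2 (Reference proposal).** The density $q(r'|r)$ is positive and bounded. The function $\log q$ is locally Lipschitz, with a gradient of polynomial growth. For some $q_0,r_0>0$, we have $q(r'|r)\ge q_0$ whenever $|r'-r|\le r_0$.

This covers Gaussian random walks with bounded Lipschitz drift, Student random walks, and their mixtures with a Gaussian independence proposal.

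Let $\mathcal X=\{\pi>0\}$. From $\theta\in\mathcal X$, the kernel $P_\gamma$ draws $r'\sim q(\cdot|T_\gamma\theta)$ and applies the Metropolis–Hastings rule to $T_\gamma^{-1}r'$. It is $\pi$-reversible, and its accepted moves have density
$$a_\gamma(\theta,y)=\min\Big\{q(T_\gamma y|T_\gamma\theta)J(y;\gamma),\ q(T_\gamma\theta|T_\gamma y)J(\theta;\gamma)\frac{\pi(y)}{\pi(\theta)}\Big\}.$$

### 2.3. Target densities

**Assumption 3 (Target).** For some $C_\pi,\beta>0$, we have $\pi(\theta)\le C_\pi e^{-|\theta|^\beta}$. Put
$$W(\theta)=3+\log\big(C_\pi/\pi(\theta)\big)\ \ge\ 3+|\theta|^\beta .$$
There are a point $\theta^\circ$ and an exponent $b\ge1$ such that each $\theta\in\mathcal X$ is joined to $\theta^\circ$ by a $W(\theta)^b$-Lipschitz curve $\xi_\theta:[0,1]\to\mathbb R^n$, with $\xi_\theta(0)=\theta$, along which
$$\pi(y)\ge W(\theta)^{-b}\pi(\theta)\quad\text{whenever }|y-\xi_\theta(t)|\le t\,W(\theta)^{-b}.$$

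The second condition excludes arbitrarily deep wells. It requires no continuity of $\pi$. We give three classes of examples.

- **Quasi-concave densities with the stated tail bound.** Use straight segments to the center of a ball on which $\pi$ is bounded below. This includes every log-concave density, and $\pi\propto e^{-|\theta|^\beta}$ for every $\beta>0$.
- **Positive densities satisfying the tail and curvature conditions of [16].** Under the curvature condition, $\pi$ increases along any segment directed toward the unit ball until the segment enters a fixed larger ball. Straight segments again suffice.
- **Perturbations and warps of these.** The assumption survives multiplication by a factor bounded between positive constants. It also survives pullback by a triangular polynomial map whose diagonal derivatives are bounded below by a positive constant. Such a map and its inverse have polynomially bounded derivatives, so the curves can be pulled back too. An example is the banana density $\pi\propto\exp(-\theta_1^2/2-(\theta_2-\theta_1^2)^2/2)$, which is not super-exponentially light.

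### 2.4. Map updates

Following [16], fix a weight $k_R>0$ and a center $\gamma^\circ$, and set
$$\ell(\gamma,\theta)=\tfrac12|T_\gamma(\theta)|^2-\log J(\theta;\gamma),\qquad F_k(\gamma)=k_R|\gamma-\gamma^\circ|^2+\sum_{j=1}^k\ell(\gamma,X_j).$$
Let $\hat\gamma_k$ minimize $F_k$ over $\Gamma_k$. Either there is *no cap*, and $\Gamma_k=\Gamma$, or there is a *cap with exponent* $\alpha>0$, and
$$\Gamma_k=\{\gamma\in\Gamma:\|\gamma\|_\infty\le Ak^\alpha\}.$$

Fix $X_1\in\mathcal X$, coefficients $\gamma_1,\gamma^\circ\in\Gamma_1$, and an update interval $K_U\ge1$. For $k=1,2,\dots$, the sampler performs two steps.

1. Draw $X_{k+1}\sim P_{\gamma_k}(X_k,\cdot)$.
2. Set $\gamma_{k+1}=\hat\gamma_{k+1}$ if $K_U$ divides $k$, and $\gamma_{k+1}=\gamma_k$ otherwise.

The function $\gamma\mapsto\pi(\ell(\gamma,\cdot))$ is strongly convex. Its minimizer $\gamma_*$ over all of $\Gamma$ minimizes $D_{\rm KL}(\pi\|\tilde\pi_\gamma)$, where $\tilde\pi_\gamma$ is the pullback of $N(0,I)$ through $T_\gamma$.

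## 3. Convergence analysis

Assumptions 1–3 hold throughout. The lemmas of this section are proved in Appendix A.

### 3.1. The need for a growth limit

Regularization alone does not guarantee convergence, even for linear maps.

**Proposition 3.1 (Collapse).** *Let $n\ge3$, $K_U=1$, $k_R>0$, and $q(\cdot|r)=N(r,I)$. Suppose there is no cap, or a cap with $\alpha>1/n$. There are a certified family of linear maps, a log-concave target, and a starting point for which the chain never moves with positive probability. If $n\ge4$, and there is no cap or $\alpha>1/(n-1)$, the target can be $N(0,I)$.*

*Proof.* For $\gamma=(s,t,1)$, let $T_1=s\theta_1$ and $T_i=\theta_i+t\theta_{i-1}$ for $i\ge2$. With $0<\varepsilon<1$, take
$$\Gamma=\{(s,t,1):t\ge0,\ 1\le s\le(1+t)^\varepsilon\},\qquad\gamma_1=\gamma^\circ=(1,0,1),\qquad X_1=0.$$
The coordinate vectors certify $\Gamma$. While the chain stays at $0$, the objective is $k_R|\gamma-\gamma^\circ|^2-k\log s$, which has a deterministic minimizer $(s_k,t_k,1)$.

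Compare this minimizer with $(2^\varepsilon s_k,2t_k+1,1)\in\Gamma$. If the latter violates the cap, then $2(1+t_k)>Ak^\alpha$. Otherwise optimality gives $\varepsilon k\log2\le8k_R(1+t_k)^2$. Hence $1+t_k\ge ck^{\min(\alpha,1/2)}$, where $\alpha=\infty$ if there is no cap.

Let $\pi$ be uniform on $\{\max_{i\ge2}|\theta_i|\le\theta_1\le1\}$. On this set $|T_2|\ge(t-1)\theta_1$. For $t\ge2$, the acceptance probability at $0$ is therefore at most $Cst^{-n}$.

If instead $\pi=N(0,I)$, the acceptance probability is $s\det(I+T^\top T)^{-1/2}$, where $T$ is the matrix of the map. Since $T$ has a minor equal to $t^{n-1}$, this is at most $st^{-(n-1)}$.

For small $\varepsilon$, the acceptance probabilities are summable in the stated cases. Each is less than one, so with positive probability every proposal is rejected. ∎

### 3.2. Convergence of the adaptive algorithm

We treat three settings.

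- **(I)** $\Psi$ is polynomial, $\Gamma$ is certified, $K_U=1$, and there is a cap with $\alpha<1/n$.
- **(II)** $\Gamma$ is bounded and certified, $K_U=1$, and there is no cap.
- **(III)** $\Gamma$ is bounded, $K_U$ is arbitrary, and there is no cap. For some $s,b'>0$, the function $V=\pi^{-s}$ satisfies $P_\gamma V\le V+b'$ for all $\gamma\in\Gamma$.

Setting (I) is our main concern. Setting (III) follows from the drift condition of [16]. It thus contains their theorem for triangular maps, given a convex coefficient set and a Lipschitz proposal drift. Their diminishing adaptation argument likewise relies on convexity and on continuity of the kernels in $\gamma$.

Below, $c$ and $C$ are positive constants that may change between occurrences. The symbol $\mathsf L$ denotes $(\log N)^C$, with the same convention. Events indexed by $N$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(N^{-\nu})$ for every $\nu$. We write
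$$D_R=\{\theta\in\mathcal X:W(\theta)\le R\},\qquad\mathcal E^\pm_\gamma(f)=\langle f,(I\pm P_\gamma)f\rangle,$$
with inner products and norms taken in $L^2(\pi)$. A measurable $f$ is *moderate* if $|f|\le W^s$ for some $s$. Every measurable function of polynomial growth is moderate.

The first two lemmas concern a fixed map.

**Lemma 3.2 (Mixing).** *There is $C$ such that $\|P_\gamma^t(\theta,\cdot)-\pi\|_{TV}\le e^{-R}$ whenever $\gamma\in\Gamma$, $R\ge W(\theta)+|\gamma|$, and $t\ge R^C$.*

**Lemma 3.3 (Escape under a large map).** *Let $\Psi$ be polynomial. There is $C_1$ with the following property. Suppose $R\ge3$, $\gamma\in\Gamma$, and $R^{C_1}\le|\gamma|\le e^R$. Put $E_\gamma=\{\theta\in D_R:|T_\gamma(\theta)|\le R\}$. Then, for all $f\in L^2(\pi)$,*
$$\int_{E_\gamma}f^2\,d\pi\le R^{C_1}|\gamma|^n\,\mathcal E^-_\gamma(f)+\tfrac1{64}\|f\|^2 .$$

The next three concern the adaptive chain, in any of the settings (I)–(III).

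**Lemma 3.4 (Confinement).** *There is $C$ such that, for large $N$ and all $R\ge(\log N)^C$,*
$$\mathbb P\Big(\max_{k\le N}W(X_k)>R\Big)\le2\exp\big(-\log^2(NR)\big).$$

**Lemma 3.5 (Absence of collapse).** *W.o.p., $|\gamma_k|\le\mathsf L$ for at least $N/2$ indices $k\le N$.*

**Lemma 3.6 (Averages and fitted maps).** *For moderate $f$, w.o.p.,*
$$\Big|\sum_{k\le N}\big(f(X_k)-\pi(f)\big)\Big|\le\mathsf L\sqrt N .$$
*Also, w.o.p., $|\gamma_k-\gamma_*|\le\mathsf Lk^{-1/2}$ and $|\gamma_{k+1}-\gamma_k|\le\mathsf L/k$ for all $N^{1/3}\le k\le N$.*

These estimates lead to the main result.

**Theorem 3.7 (Ergodicity, rates, and central limit theorem).** *Suppose that Assumptions 1–3 and one of (I)–(III) hold, and let $f$ be moderate. For every starting point there is $C$ such that:*

*(a) $\|\mathrm{Law}(X_N)-\pi\|_{TV}\le(\log N)^C/N$ for all large $N$;*

*(b) almost surely, $\big|N^{-1}\sum_{k\le N}f(X_k)-\pi(f)\big|\le(\log N)^C/\sqrt N$ for all large $N$;*

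*(c) almost surely, $|\gamma_N-\gamma_*|\le(\log N)^C/\sqrt N$ for all large $N$;*

*(d) $N^{-1/2}\sum_{k\le N}(f(X_k)-\pi(f))$ converges in law to a centered Gaussian with variance*
$$\sigma_f^2=\mathrm{Var}_\pi(f)+2\sum_{t\ge1}\mathrm{Cov}_\pi(f,P_{\gamma_*}^tf)<\infty .$$

*Proof.* Parts (b) and (c) follow from Lemma 3.6 and the Borel–Cantelli lemma.

For (a), Lemmas 3.4 and 3.6 show that, w.o.p., throughout $[N/2,N]$ we have $W(X_k)+|\gamma_k|\le\mathsf L$ and $|\gamma_{k+1}-\gamma_k|\le\mathsf L/N$. The comparison (A.14) with a frozen kernel, applied at $k=N-\tau$, then gives error $\mathsf L/N$.

Part (d) is proved in Section A.6. ∎

By (c), the cap in setting (I) is active only finitely often. By Proposition 3.1, its exponent cannot be raised above $1/n$ when $n\ge3$.

### 3.3. Convergence without a cap

Parno and Marzouk observed numerically that a large $k_R$ prevents collapse. Proposition 3.1 shows that this cannot hold with probability one in general. It does hold with very high probability, with no further condition on the maps or the update interval.

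**Theorem 3.8 (Strong regularization).** *Suppose only that Assumptions 1–3 hold. Let $K_U$ be arbitrary, let $\gamma_1=\gamma^\circ$, and use no cap. For every $\nu>0$ there is $C_\nu$, independent of $k_R\ge1$, with the following property. On an event of probability at least $1-C_\nu k_R^{-\nu}$, conclusions (b) and (c) of Theorem 3.7 hold. Moreover,*
$$\limsup_{N\to\infty}\|\mathrm{Law}(X_N)-\pi\|_{TV}\le C_\nu k_R^{-\nu}.$$

The proof is in Section A.7.

## 4. Conclusions

Polynomial transport maps need not be linearized in the tails. Although the individual kernels may fail to be geometrically ergodic, the adaptive sampler converges, learns the best map in its family, and attains the asymptotic variance of that map.

Some questions remain. Without a drift bound, our probability-one result requires $K_U=1$ and a certified constraint set; otherwise we obtain only Theorem 3.8. We do not settle the case $\alpha=1/n$, or the range $1/n\le\alpha\le1/(n-1)$ for Gaussian targets. Finally, as in the theorem of [16], monotonicity is imposed on all of $\mathbb R^n$, not only at the samples.

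## Appendix A. Proof of ergodicity

### A.1. Bounds on the transition kernel

Since $W\ge3$, constants can be absorbed into powers of $W$. Since $\int\pi^{1/2}<\infty$,
$$\pi(W>x)\le Ce^{-x/2}.\tag{A.1}$$

Let $\theta,y\in\mathcal X$ and $\gamma,\gamma'\in\Gamma$. Assumptions 1 and 2 give
$$a_\gamma(\theta,y)\le C\,\frac{J(\theta;\gamma)}{\pi(\theta)}\,\pi(y)\le\kappa\,\pi(y),\qquad\kappa=C(1+|\gamma|)^ne^{2W(\theta)},\tag{A.2}$$
$$\pi(\theta)a_\gamma(\theta,y)\ge q_0\lambda^n\min\{\pi(\theta),\pi(y)\}\quad\text{if }|T_\gamma\theta-T_\gamma y|\le r_0,\tag{A.3}$$
$$|\log a_\gamma(\theta,y)-\log a_{\gamma'}(\theta,y)|\le\big(W(\theta)+W(y)+|\gamma|+|\gamma'|\big)^C|\gamma-\gamma'|.\tag{A.4}$$

By (A.2), invariance, and induction, $P_\gamma^t(\theta,\cdot)\le\delta_\theta+t\kappa\pi$. Together with (A.1), this yields, for $t\ge1$,
$$P_\gamma^t(\theta,\cdot)\le\delta_\theta+t\kappa\pi,\qquad P_\gamma^tW^s(\theta)\le C_s\big(W(\theta)+\log t+\log(1+|\gamma|)\big)^s.\tag{A.5}$$

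Now write $(P_\gamma-P_{\gamma'})f(\theta)=\int(a_\gamma-a_{\gamma'})(\theta,y)\,(f(y)-f(\theta))\,dy$, and use $|a-a'|\le(a+a')|\log a-\log a'|$. For $|f|\le W^s$, (A.4) and (A.5) give
$$|P_\gamma f(\theta)-P_{\gamma'}f(\theta)|\le\big(W(\theta)+|\gamma|+|\gamma'|\big)^{C_s}|\gamma-\gamma'|.\tag{A.6}$$
For $s=0$ this is a total variation bound.

### A.2. Functional inequalities

Fix $\gamma$ and omit it from the notation. Let $R\ge3$, $\Lambda=R^b$, $t\in(0,1]$, and let $h\ge1$ be an integer. Take $z,z_1,\dots,z_{h+1}$ independent and uniform in the unit ball. For $\theta\in D_R$, define a random path by $Y_0=\theta$ and
$$Y_j=\xi_\theta(t_j)+\frac{t_jz+t_1z_j}{2\Lambda},\qquad t_j=\frac{t\min(j,h)}h,\qquad1\le j\le h+1.$$
Assumption 3 gives
$$\pi(Y_j)\ge\pi(\theta)/\Lambda,\qquad|Y_j-\theta|\le2\Lambda t,\qquad|Y_{j+1}-Y_j|\le3\Lambda t/h.$$
The densities of $Y_1$ and $Y_h$ are at most $C(h\Lambda/t)^n$ and $C(\Lambda/t)^n$, respectively. For $j\ge1$, the density of $(Y_j,Y_{j+1})$ is at most $C(h\Lambda/t)^{2n}$.

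Suppose that $E\subset D_R$, and that $\|\nabla T\|\le r_0h/(3\Lambda t)$ on $B(\theta,2\Lambda t)$ for every $\theta\in E$. We claim that
$$\int_E\mathbb E\Big(\sum_{j=0}^h|f(Y_j)\pm f(Y_{j+1})|\Big)^2\pi(d\theta)\le(h\Lambda)^Ct^{-n}\,\mathcal E^\pm(f).\tag{A.7}$$

By Cauchy–Schwarz, it suffices to treat one $j$. For $j\ge1$, every possible value $(y,y')$ of $(Y_j,Y_{j+1})$ satisfies
$$|Ty-Ty'|\le r_0,\qquad|y-\theta|\le2\Lambda t,\qquad\pi(\theta)\le\Lambda\min\{\pi(y),\pi(y')\}.$$
For fixed $(y,y')$, the set of such $\theta$ has $\pi$-measure at most $C(\Lambda t)^n\Lambda\min\{\pi(y),\pi(y')\}$. The density bound therefore makes the $j$th term at most
$$(h\Lambda)^Ct^{-n}\iint_{|Ty-Ty'|\le r_0}(f(y)\pm f(y'))^2\min\{\pi(y),\pi(y')\}\,dy\,dy'.$$
For $j=0$, the same bound follows from the density of $Y_1$ and $\pi(\theta)\le\Lambda\min\{\pi(\theta),\pi(Y_1)\}$. Now (A.3) proves (A.7). The majorants integrated in $\theta$, here and below, do not involve $\xi_\theta$, so no measurable choice of curves is needed.

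We also need a lower bound on the acceptance probability. For $t=R^{-C}(1+|\gamma|)^{-1}$, inequality (A.3) applies to every $y\in B(\xi_\theta(t),t/\Lambda)$. Hence
$$\int a_\gamma(\theta,y)\,dy\ge R^{-C}(1+|\gamma|)^{-n},\qquad\theta\in D_R.\tag{A.8}$$

**Proof of Lemma 3.2.** We establish a weak Poincaré inequality in the sense of [18]. Let $|\gamma|\le R$, and let $f$ be bounded. Use (A.7) with $E=D_R$, $t=1$, and $h=\lceil R^C\rceil$.

The points $Y_h$ and $Y_{h+1}$ have the same law, which does not depend on $\theta$. Put $\bar f=\mathbb Ef(Y_h)$. The expected sum with minus signs bounds $|f(\theta)-\bar f|$. The expected sum with plus signs bounds both $|f(\theta)-\bar f|$ and $|f(\theta)+\bar f|$, by alternating sums of lengths $h$ and $h+1$. Using (A.1) outside $D_R$, we obtain
$$\mathrm{Var}_\pi(f)\le R^C\mathcal E^-(f)+Ce^{-R/2}\|f\|_\infty^2,\qquad\|f\|^2\le R^C\mathcal E^+(f)+Ce^{-R/2}\|f\|_\infty^2 .$$

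Suppose $\pi(f)=0$. Apply the first inequality to $f_+=(f+Pf)/2$ and the second to $f_-=(f-Pf)/2$. Self-adjointness gives $\mathcal E^-(f_+)+\mathcal E^+(f_-)=\frac12(\|f\|^2-\|Pf\|^2)$. Thus
$$\|f\|^2\le R^C\big(\|f\|^2-\|Pf\|^2\big)+Ce^{-R/2}\|f\|_\infty^2 .$$
Iterating,
$$\|P^tf\|^2\le\big(e^{-tR^{-C}}+Ce^{-R/2}\big)\|f\|_\infty^2.\tag{A.9}$$

Now start at $\theta$, with $R\ge W(\theta)+|\gamma|$. By (A.8), the first acceptance occurs by time $t/2$, except with probability $\exp(-\lfloor t/2\rfloor R^{-C})$. Given its time, the accepted state has a density $u\le e^{CR}$ with respect to $\pi$, by (A.2) and (A.8). Apply (A.9) to $u-1$, with $R$ replaced by a sufficiently large constant multiple of $R$. ∎

**Proof of Lemma 3.3.** Let $p$ be the degree of $\Psi$. We use the Brudnyi–Ganzburg inequality [6]: for a real polynomial $Q$ of degree at most $p$, a convex body $B\subset\mathbb R^n$, and a subset $\omega\subset B$ of positive volume,
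$$\sup_B|Q|\le\big(4n|B|/|\omega|\big)^p\sup_\omega|Q| .$$

As in the theory of Schrödinger operators with polynomial potentials [8, 20], define a local scale $\rho(\theta)>0$ by
$$\sum_{1\le|\mathbf j|\le p}|\partial^{\mathbf j}T(\theta)|\,\rho(\theta)^{|\mathbf j|}=1 .$$
Taylor's formula and equivalence of norms on polynomials give, for $x\ge1$,
$$\sup_{B(\theta,x\rho(\theta))}\|\nabla T\|\le\frac{Cx^p}{\rho(\theta)},\qquad\sup_{B(\theta,x\rho(\theta))}|T|\ge cx.\tag{A.10}$$

The map $\gamma\mapsto T_\gamma$ is linear and injective. So on $D_R$,
$$R^{-C}|\gamma|\le\sum_{0\le|\mathbf j|\le p}|\partial^{\mathbf j}T(\theta)|\le R^C|\gamma| .$$
On $E_\gamma$, the term $\mathbf j=0$ is at most $R$. For large $C_1$, it follows that
$$R^{-C}|\gamma|^{-1}\le\rho(\theta)\le(R^C/|\gamma|)^{1/p},\qquad\theta\in E_\gamma .$$
Since $|\gamma|\le e^R$, the set $E_\gamma$ splits into at most $CR$ nonempty pieces $E^\sigma=E_\gamma\cap\{\sigma/2<\rho\le\sigma\}$, with $\sigma$ dyadic.

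Let $x$ be a power of $R$, chosen below. On $E^\sigma$, use paths with $t=x\sigma$ and $h=\lceil C(\Lambda x)^{p+1}\rceil$. Once $x$ is fixed, a large $C_1$ ensures $t\le1$. By (A.10), inequality (A.7) applies, and
$$\int_{E^\sigma}f^2\,d\pi\le(Rx)^C|\gamma|^n\mathcal E^-(f)+2\int_{E^\sigma}\mathbb Ef(Y_h)^2\,\pi(d\theta).$$
The last integral is at most
$$C\Lambda(\Lambda/t)^n\int f(y)^2\,\big|E^\sigma\cap B(y,2\Lambda t)\big|\,\pi(dy).$$

If the intersection contains a point $\theta$, then $B(y,3\Lambda t)\supset B(\theta,x\rho(\theta))$. By (A.10), some component of $T$ reaches $cx$ in absolute value on $B(y,3\Lambda t)$. That component is bounded by $R$ on $E^\sigma$. The Brudnyi–Ganzburg inequality therefore bounds the volume of the intersection by $C(R/x)^{1/p}(\Lambda t)^n$.

Summing over $\sigma$,
$$\int_{E_\gamma}f^2\,d\pi\le(Rx)^C|\gamma|^n\mathcal E^-(f)+CR\,\Lambda^{2n+1}(R/x)^{1/p}\|f\|^2 .$$
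Choose $x$ so that the last coefficient is at most $1/64$, and then choose $C_1$. ∎

### A.3. Bounds on the optimization problem

The estimates in this subsection are deterministic. Let $R$ be a fixed power of $\log N$. Suppose that all indices are at most $2N$ and that all states involved lie in $D_R$. In settings (I)–(III), we have $|\gamma|\le CN$ on $\Gamma_{2N}$.

Comparing $F_k(\hat\gamma_k)$ with $F_k(\gamma^\circ)$, and using $\log J\le\mathsf L$, gives
$$k_R|\hat\gamma_k-\gamma^\circ|^2+\tfrac12\sum_{j\le k}|T_{\hat\gamma_k}(X_j)|^2\le k\mathsf L.\tag{A.11}$$

Define $\Phi$ by $\Phi(\theta)\gamma=(T_\gamma(\theta),J_1(\theta;\gamma),\dots,J_n(\theta;\gamma))$. Write $\Psi_j=\Psi(X_j)$ and $\Phi_j=\Phi(X_j)$, and put
$$G_k=k_RI+\sum_{j\le k}\Psi_j^\top\Psi_j,\qquad M_k=k_RI+\sum_{j\le k}\Phi_j^\top\Phi_j\succeq G_k,\qquad e_k^2=\mathrm{tr}(\Phi_kM_k^{-1}\Phi_k^\top).$$
We use the log-determinant argument from least squares theory [13]:
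$$e_k^2=\mathrm{tr}(I-M_k^{-1}M_{k-1})\le\log\det M_k-\log\det M_{k-1}.$$
Hence $\sum_ke_k^2\le\mathsf L$. In the same way, $\sum_k\mathrm{tr}(\Psi_kG_k^{-1}\Psi_k^\top)\le\mathsf L$. Since (A.11) gives $\hat\gamma_k^\top G_k\hat\gamma_k\le k\mathsf L$, we obtain
$$\sum_{k\le N}|T_{\hat\gamma_k}(X_k)|^2\le\sum_{k\le N}\mathrm{tr}(\Psi_kG_k^{-1}\Psi_k^\top)\,\hat\gamma_k^\top G_k\hat\gamma_k\le N\mathsf L.\tag{A.12}$$

Next let $0\le u<u'\le u+K_U+1$, with $\hat\gamma_0=\gamma^\circ$. Suppose that $|\hat\gamma_u|\le R+1$, and that $\hat\gamma_u$ minimizes $F_u$ over all of $\Gamma$. By convexity, the latter holds whenever the cap is inactive. We claim that
$$\min\{1,|\hat\gamma_{u'}-\hat\gamma_u|\}\le\mathsf L\,\lambda_{\min}(M_u)^{-1/2}\sum_{u<j\le u'}e_j\le\frac{\mathsf L}{\lambda_{\min}(M_u)}.\tag{A.13}$$

Let $\Delta$ be the vector $\hat\gamma_{u'}-\hat\gamma_u$, shortened to length one if it is longer. Then $F_{u'}(\hat\gamma_u+\Delta)\le F_{u'}(\hat\gamma_u)$ and $\nabla F_u(\hat\gamma_u)\cdot\Delta\ge0$. Along this segment,
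$$\nabla^2F_{u'}=2k_RI+\sum_{j\le u'}\Phi_j^\top\,\mathrm{diag}(I,J_1^{-2},\dots,J_n^{-2})\,\Phi_j\succeq M_{u'}/\mathsf L .$$
Also $|\nabla_\gamma\ell(\hat\gamma_u,X_j)\cdot\Delta|\le\mathsf L|\Phi_j\Delta|$, because $|T|\le\mathsf L$ and $J_i\ge\lambda$. Therefore
$$\Delta^\top M_{u'}\Delta\le\mathsf L\sum_{u<j\le u'}|\Phi_j\Delta|\le\mathsf L\,(\Delta^\top M_{u'}\Delta)^{1/2}\sum_{u<j\le u'}e_j .$$
This proves the first inequality in (A.13). The second follows from $\|\Phi_j\|\le\mathsf L$.

### A.4. A volume-preserving approximation of the sampler

Consider setting (I) or (II). Fix a large $N$ and any $R\ge W(X_1)$, and put $l=\log(NR)$.

**Finitely many features.** Let $v$ range over the vectors that certify $\Gamma$. By Carathéodory's theorem for cones, each $\gamma\in\Gamma_N$ is a nonnegative combination of linearly independent generators. We can thus fix a representation $\gamma=\sum_vt_vv$ with $0\le t_v\le CN$.

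Choose $\varepsilon=R^{-C}$ so that $\varepsilon\sum_vJ_i(\theta;v)\le\lambda$ on $D_R$. Partition $\Gamma_N$ into cells according to the integer parts of the numbers $\log_{5/4}(t_v+\varepsilon)$. There are at most $l^C$ cells. If $\gamma$ and $\gamma'$ share a cell and $\theta\in D_R$, then
$$|J_i(\theta;\gamma-\gamma')|\le\tfrac14\sum_v(t'_v+\varepsilon)J_i(\theta;v)\le\tfrac12J_i(\theta;\gamma').$$

Choose one $\gamma'$ in each cell. Expand $\log J_i(\theta;\gamma)$ in powers of $J_i(\theta;\gamma-\gamma')/J_i(\theta;\gamma')$, up to degree $p_0=\lceil C_2l^2\rceil$. The error is at most $2^{-p_0}$, and the truncation is a polynomial in $\gamma$. So is $|T_\gamma(\theta)|^2$. Consequently
$$|\ell(\gamma,\theta)-\chi(\gamma)\cdot\varphi(\theta)|\le n2^{-p_0},\qquad\gamma\in\Gamma_N,\ \theta\in D_R.$$
Here the entries of $\chi$ are monomials times cell indicators, and $\varphi$ is measurable. Both vectors have dimension $d\le l^C$ and entries bounded by $e^{l^C}$. Set $\varphi=0$ outside $D_R$.

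**The approximating chain.** Let $S_0$ be uniform on a centered cube in $\mathbb R^d$ of side $e^{-l^C}$, small enough that $|\chi\cdot S_0|\le2^{-p_0}$.

For $2\le k\le N$ and $s\in\mathbb R^d$, let $g_k(s)\in\Gamma_k$ minimize $k_R|\gamma-\gamma^\circ|^2+\chi(\gamma)\cdot s$ to within $2^{-p_0}$. Taking the first suitable point from a countable dense subset of $\{(\gamma,\chi(\gamma)):\gamma\in\Gamma_k\}$ makes $g_k$ measurable. Put $g_1\equiv\gamma_1$ and $\tilde X_1=X_1$, and define
$$S_k=S_{k-1}+\varphi(\tilde X_k),\qquad\tilde\gamma_k=g_k(S_k),\qquad\tilde X_{k+1}\sim P_{\tilde\gamma_k}(\tilde X_k,\cdot).$$

Suppose that the two chains agree and lie in $D_R$ through time $k\ge2$. Strong convexity gives
$$k_R|\tilde\gamma_k-\gamma_k|^2\le F_k(\tilde\gamma_k)-F_k(\gamma_k)\le CN2^{-p_0}.$$
Let $\zeta$ be the first time that $X_k\notin D_R$. Take $C_2$ large, and couple the chains maximally at each step using (A.6). Outside an event of probability $e^{-l^2}$, the following then holds for all $k\le N$:

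> **(C)** $\tilde X_k=X_k$ if $k\le\zeta$, and $|\tilde\gamma_k-\gamma_k|\le e^{-l^2}$ if $k<\zeta$.

**The invariant measure.** Each transition of $(\tilde X_k,S_k)$ preserves $\mu=\pi\otimes\mathrm{Leb}$. Indeed, it first applies a $\pi$-invariant kernel with $s$ fixed, and then the shear $(y,s)\mapsto(y,s+\varphi(y))$.

Let $\eta$ be the first $k$ with $\tilde X_k\ne X_1$. On $\{\eta\ge j\}$, the variable $S_{j-1}$ is a fixed translate of $S_0$. By (A.2), the law of $(\tilde X_j,S_j)$ restricted to $\{\eta=j\}$ therefore has a $\mu$-density $H_j\le e^{l^C}$. By invariance, this bound persists at all later times $k\le N$. Finally, $S_1,\dots,S_N$ lie in a deterministic cube $Q$ of volume at most $e^{l^C}$.

**Proof of Lemma 3.4.** In settings (I) and (II), for $j\le k\le N$,
$$\mathbb P(\eta=j,\ \tilde X_k\notin D_R)\le e^{l^C}\mu(D_R^c\times Q).$$
Sum over $j$ and $k$, and use (C) and (A.1). This gives $\mathbb P(\zeta\le N)\le e^{-l^2}+e^{l^C-R/2}$, which suffices once $R$ exceeds a large power of $\log N$.

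In setting (III), we have $\mathbb EV(X_k)\le V(X_1)+b'k$. Markov's inequality gives $\mathbb P(\zeta\le N)\le CN^2e^{-sR}$, which also suffices. ∎

**Proof of Lemma 3.5.** Only setting (I) needs proof. By Lemma 3.4 and (A.12), we can choose $R$, a power of $\log N$, with the following properties:

- $|\gamma|\le e^R$ on $\Gamma_N$;
- w.o.p., $\zeta>N$;
- w.o.p., at most $N/8$ indices $k\le N$ have $|T_{\gamma_k}(X_k)|>R-1$.

Define $E_\gamma$ as in Lemma 3.3 if $|\gamma|\ge R^{C_1}$, and let $E_\gamma=\emptyset$ otherwise. Put
$$u=\Big(R^{C_1}\max_{\Gamma_N}(2+|\gamma|)^n\Big)^{-1},\qquad w_\gamma=(1-u1_{E_\gamma})^{-1/2}.$$
Then $u\le1/2$ and $uN\ge N^{1-\alpha n}/\mathsf L$.

We bound an exponential moment by an operator norm, as in [15]. For $\gamma\in\Gamma_N$, Lemma 3.3 gives
$$\langle f,P_\gamma f\rangle\le\|f/w_\gamma\|^2+\tfrac u{64}\|f\|^2\le e^{u/32}\|f/w_\gamma\|^2 .$$
The operator $w_\gamma P_\gamma w_\gamma$ is self-adjoint and preserves positivity, so its norm is at most $e^{u/32}$. As $w_\gamma\ge1$, the same bound holds for $w_\gamma P_\gamma$. The shear is unitary on $L^2(\mu)$. Hence
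$$K_kf(\theta,s)=w_{g_k(s)}(\theta)\int P_{g_k(s)}(\theta,dy)\,f(y,s+\varphi(y))$$
has norm at most $e^{u/32}$ on $L^2(\mu)$. Since $\|H_j\|_{L^2(\mu)}^2\le\|H_j\|_\infty$,
$$\mathbb E\Big[1_{\{\eta=j\}}\prod_{k=j}^{N-1}w_{\tilde\gamma_k}(\tilde X_k)\Big]=\langle H_j,K_j\cdots K_{N-1}1_{\mathcal X\times Q}\rangle_\mu\le e^{\mathsf L+uN/32}.$$

On $E_\gamma$ we have $w_\gamma\ge e^{u/2}$. So the probability that $\tilde X_k\in E_{\tilde\gamma_k}$ for $N/8$ or more indices $\eta\le k<N$ is at most $Ne^{\mathsf L-uN/32}$. By (A.8), also $\mathbb P(\eta>N/8)\le\exp(-cN^{1-\alpha n})$. Both bounds decay faster than any power of $N$, because $\alpha n<1$.

Together with (C), this shows that w.o.p. all but $3N/8+1$ indices $k\le N$ satisfy
$$\tilde X_k\in D_R,\qquad|T_{\tilde\gamma_k}(\tilde X_k)|\le R,\qquad\tilde X_k\notin E_{\tilde\gamma_k}.$$
These conditions force $|\tilde\gamma_k|<R^{C_1}$, and hence $|\gamma_k|\le R^{C_1}+1$. ∎

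### A.5. Averaging

Let $R\ge\log^2N$ be a power of $\log N$ for which $X_1,\dots,X_{2N}\in D_R$ w.o.p. Let $\tau=\lceil(2R)^C\rceil$, with $C$ from Lemma 3.2. Let $\mathcal F_k$ denote the history up to time $k$, and put
$$I_k=1\{X_k\in D_R,\ |\gamma_k|\le R\}.$$
Let $Z_k=1$ if one of $X_k,\dots,X_{k+\tau-1}$ lies outside $D_R$. Otherwise let
$$Z_k=\min\Big\{1,\max_{0\le j<\tau}|\gamma_{k+j}-\gamma_k|\Big\}.$$

We compare the sampler with a frozen kernel, as in [17]. For bounded $f$,
$$\mathbb E[f(X_{k+\tau})|\mathcal F_k]-P_{\gamma_k}^\tau f(X_k)=\sum_{j=0}^{\tau-1}\mathbb E\big[(P_{\gamma_{k+j}}-P_{\gamma_k})P_{\gamma_k}^{\tau-j-1}f(X_{k+j})\,\big|\,\mathcal F_k\big].$$
By (A.6) and Lemma 3.2,
$$I_k\,\|\mathrm{Law}(X_{k+\tau}|\mathcal F_k)-\pi\|_{TV}\le e^{-R}+\mathsf L\,\mathbb E[I_kZ_k|\mathcal F_k].\tag{A.14}$$

**Proof of Lemma 3.6.** After the first $\mathsf L$ steps, every $\gamma_k$ is a fitted value, and the cap is inactive whenever $|\gamma_k|\le R+1$. For such $k$ with $I_k=1$, apply (A.13) to successive updates, stopping once the displacement from $\gamma_k$ reaches one. When all states lie in $D_R$, this gives
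$$Z_k\le\mathsf L\sum_{k-K_U<j\le k+\tau}e_j .$$
Since $\sum_je_j^2\le\mathsf L$, we conclude that $\sum_{k\le N}I_kZ_k\le\mathsf L\sqrt N$ w.o.p.

Suppose $U_k$ is $\mathcal F_{k+\tau}$-measurable and $|U_k|\le\mathsf L$. The sum $\sum_{k\le N}(U_k-\mathbb E[U_k|\mathcal F_k])$ splits into $\tau$ martingales, one for each residue class modulo $\tau$. By Azuma's inequality, it is at most $\mathsf L\sqrt N$ in absolute value, w.o.p.

Apply this to $U_k=I_kZ_k$ and to $U_k=I_k(f1_{D_R})(X_{k+\tau})$. With (A.14) and (A.1), we obtain for every moderate $f$, w.o.p.,
$$\Big|\sum_{k\le N}I_k\big(f(X_{k+\tau})-\pi(f)\big)\Big|\le\mathsf L\sqrt N.\tag{A.15}$$

First take $R$ large enough that $\sum_{k\le N}I_k\ge N/2$ w.o.p., using Lemma 3.5. Applying (A.15) to the entries of $\Psi^\top\Psi$ gives $\sum_{j\le2N}\Psi_j^\top\Psi_j\succeq cNI$ w.o.p. Replace $N$ by $\lfloor k/2\rfloor$ and take a union bound. Then, w.o.p.,
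$$\sum_{j\le k}\Psi_j^\top\Psi_j\succeq ckI\qquad\text{for all }N^{1/4}\le k\le2N.\tag{A.16}$$

By (A.11), $|\hat\gamma_k|\le\mathsf L$ in this range. Now use (A.15) again, with a larger power $R$ for which w.o.p. $I_k=1$ for all $N^{1/3}\le k\le N$. This proves the bound on averages. The bound on increments follows from (A.13) and (A.16).

Finally, $\gamma_*\in\Gamma_N$ for large $N$. Put $\Delta=\hat\gamma_N-\gamma_*$. By (A.16),
$$0\ge F_N(\hat\gamma_N)-F_N(\gamma_*)\ge\nabla F_N(\gamma_*)\cdot\Delta+(k_R+cN)|\Delta|^2 .$$
Optimality of $\gamma_*$ gives $\pi(\nabla_\gamma\ell(\gamma_*,\cdot))\cdot\Delta\ge0$. The entries of $\nabla_\gamma\ell(\gamma_*,\cdot)$ are moderate, so the bound on averages yields, w.o.p.,
$$|\hat\gamma_N-\gamma_*|\le\frac{\mathsf L}{\sqrt N}+\frac{2k_R|\gamma_*-\gamma^\circ|}{k_R+cN}.\tag{A.17}$$
A union bound over the update times completes the proof. ∎

### A.6. Central limit theorem

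We use the Poisson equation method of [1], with the limiting kernel $P=P_{\gamma_*}$. Assume $\pi(f)=0$.

For $t\ge(W(\theta)+|\gamma_*|)^C$, Lemma 3.2 gives $\|P^t(\theta,\cdot)-\pi\|_{TV}\le\exp(-t^{1/C})$. By Cauchy–Schwarz and (A.5), it follows that $\sum_{t\ge0}|P^tf|\le W^C$. Thus $\hat f=\sum_{t\ge0}P^tf$ is moderate and solves $\hat f-P\hat f=f$.

Put $h_\gamma=(P_\gamma-P)\hat f$ and $\Delta_k=\hat f(X_{k+1})-P_{\gamma_k}\hat f(X_k)$. Then
$$\sum_{k\le N}f(X_k)=\sum_{k\le N}\Delta_k+\hat f(X_1)-\hat f(X_{N+1})+\sum_{k\le N}h_{\gamma_k}(X_k).$$
The boundary terms are $O(\mathsf L)$ w.o.p.

To treat the last sum, use the notation of Section A.5 and define
$$U_k=I_k\,1\{|\gamma_k-\gamma_*|\le\mathsf Lk^{-1/2}\}\,(h_{\gamma_k}1_{D_R})(X_{k+\tau}),\qquad N^{1/3}<k\le N-\tau .$$
By (A.5), the first $N^{1/3}+\tau$ terms $h_{\gamma_k}(X_k)$ contribute $O(\mathsf LN^{1/3})$ w.o.p. By (A.6) and Lemma 3.6, w.o.p. each remaining term $h_{\gamma_{k+\tau}}(X_{k+\tau})$ differs from $U_k$ by at most $\mathsf L/k$.

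Inequality (A.6) also gives $|U_k|\le\mathsf Lk^{-1/2}$. Splitting into residue classes shows that $\sum_k(U_k-\mathbb E[U_k|\mathcal F_k])$ has $L^2$ norm at most $\mathsf L$.

Moreover, $\pi(h_\gamma)=0$ for every $\gamma$, and Lemma 3.6 gives $\mathbb EZ_k\le\mathsf L/k$. So (A.14) and (A.1) give $\mathbb E\big|\mathbb E[U_k|\mathcal F_k]\big|\le\mathsf L/k$. Altogether,
$$N^{-1/2}\sum_{k\le N}h_{\gamma_k}(X_k)\to0\quad\text{in probability}.$$

The martingale difference $\Delta_k$ has conditional variance $v_{\gamma_k}(X_k)$, where $v_\gamma=P_\gamma\hat f^2-(P_\gamma\hat f)^2$. By (A.5), (A.6), and Lemma 3.6,
$$N^{-1}\sum_{k\le N}v_{\gamma_k}(X_k)\to\pi(v_{\gamma_*})=\pi\big(f(2\hat f-f)\big)=\sigma_f^2\quad\text{in probability}.$$
Integrating the tail bound of Lemma 3.4 gives $\mathbb E\Delta_k^4\le\mathsf L$ for $k\le N$, which implies the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem [10, Corollary 3.1], and Theorem 3.7(d) follows. ∎

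### A.7. Proof of Theorem 3.8

We may assume that $k_R$ is large. Constants in this proof do not depend on $k_R$. Both $\mathsf L$ and "w.o.p." now refer to $N'=N+k_R$.

Let $B=|\gamma_*|+2|\gamma_*-\gamma^\circ|+2$, and run the sampler on the bounded set $\Gamma'=\Gamma\cap\{|\gamma|\le B\}$. Choose $w\ge W(X_1)$ with $\pi(D_w)\ge3/4$, and put $R_k=w+\log^2(k+k_R)$. Let $\omega$ be the first $k\ge2$ at which one of the following occurs:

- $W(X_k)>R_k$;
- a newly fitted coefficient vector has norm above $B-1$, or differs from $\gamma_{k-1}$ by more than $(k+k_R)^{-1/2}$.

For $k\ge\omega$, keep $\gamma_k=\gamma_{\omega-1}$. By convexity, on $\{\omega=\infty\}$ this stopped sampler coincides with the original one driven by the same random numbers. We show that $\omega\ne N$ w.o.p.

**Large states.** Put $R=R_N$, take $\tau$ as in Section A.5, and let $t=\tau\lceil\log^2N'\rceil$. Between times $\max(1,N-t-1)$ and $N$, the coefficients move by at most $\mathsf L/\sqrt{N'}$.

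For a window $[k,k+\tau]$ in this range, couple the sampler with the frozen kernel $P_{\gamma_k}$ until time $\omega$. By (A.6) and Lemma 3.2,
$$\mathbb P(\omega>k+\tau,\ X_{k+\tau}\notin D_w\mid\mathcal F_k)\le\tfrac14+e^{-R}+\mathsf L/\sqrt{N'}\le\tfrac12 .$$
Apply this to consecutive windows. Then, w.o.p., either $\omega<N$ or $X_k\in D_w$ for some $k\in[N-t-1,N-1]$. If $N\le t+1$, this holds with $k=1$.

Fix $k$ in this range, and condition on $\mathcal F_k$ with $X_k\in D_w$. By (A.4) and (A.6), there is $\varepsilon=\mathsf L/\sqrt{N'}$ such that, for $k\le j<\min(\omega,N)$,
$$P_{\gamma_j}(X_j,\cdot)\le(1+\varepsilon)P_{\gamma_k}(X_j,\cdot)+\varepsilon\delta_{X_j}\quad\text{as measures on }D_R .$$
Iterate this inequality and use (A.5). The law of $X_{N-1}$ restricted to $\{\omega\ge N\}$ is then at most $2\delta_{X_k}+\mathsf L\,1_{D_R}\pi$.

For the last step, (A.2) gives $a_\gamma(\theta,y)\le\mathsf L\pi(y)/\pi(\theta)$, uniformly over $\theta\in D_R$ and $\gamma\in\Gamma'$. Since $D_R$ has volume at most $\mathsf L$, and $\pi(X_k)\ge c$,
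$$\mathbb P(\omega\ge N,\ W(X_N)>R\mid\mathcal F_k)\le\mathsf L\,\pi(W>R).$$
Sum over $k$ and apply (A.1). W.o.p., the first condition does not stop the sampler at time $N$.

**Large updates.** We may now suppose that $X_1,\dots,X_N\in D_{R_N}$.

If $N\le k_R^{2/3}$, then (A.11) gives $|\hat\gamma_N-\gamma^\circ|\le1$, and (A.13) bounds the update by $\mathsf L/k_R$. The second condition therefore cannot occur.

Let $N>k_R^{2/3}$, so that $N'\le2N^{3/2}$. For $j>k$ and $x>0$,
$$\mathbb P(\omega=k+1,\ W(X_j)>x)\le\mathbb E\big[1_{\{\omega>k\}}P_{\gamma_k}^{j-k}(X_k,\{W>x\})\big].$$
By (A.5) and (A.1), the stopped sampler thus satisfies $\max_{j\le2N}W(X_j)\le\log^3N$ w.o.p. Its coefficient increments are at most $k^{-1/2}$ by construction.

Consequently, in Section A.5 with $R=\log^3N$, w.o.p. all $I_k$ equal one and $\sum_{k\le N}Z_k\le\mathsf L\sqrt N$. The derivations of (A.15)–(A.17) then apply to the stopped sampler and the minimizers $\hat\gamma_k$, with constants independent of $k_R$. By (A.17), $|\hat\gamma_N|\le B-1$. By (A.13) and (A.16), on $\{\omega\ge N\}$ the update is at most $\mathsf L/N\le1/\sqrt{N'}$. Hence $\omega\ne N$ w.o.p.

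**Conclusion.** Summing over $N$ gives $\mathbb P(\omega<\infty)\le C_\nu k_R^{-\nu}$. By (A.15), (A.17), and the Borel–Cantelli lemma, conclusions (b) and (c) hold almost surely on $\{\omega=\infty\}$. By (A.14), the law of the stopped sampler converges to $\pi$ in total variation. It differs from the law of the original sampler by at most $\mathbb P(\omega<\infty)$. ∎
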